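# On the best possible error of boosted Probit Model Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The SBPMT algorithm of Qin and Huang votes over $M$ boosted ensembles of $T$ trees of depth $l$, with $B$ ProbitBoost steps in each leaf. Their analysis suggests that a large $B$ can replace a large $T$. We determine how far this trade can go when the covariates are uniform on a cube and the Bayes boundary is a hyperplane through its centre.

Consider the Mease–Wyner model with $E$ relevant features, and let $B\le E/2$. Every rule combining the signs returned by $N$ such trees disagrees with the Bayes rule with probability at least $cE/(E+N(B+2^l))$, however the trees are fitted. A weighted vote attains this order if $2^l\le 2B$ or $N\ge 2El$. Under the same condition we find the exact order for $E/2<B<E$, and for every unit normal $w$ with $B\|w\|_\infty^2\le 1/2$.

In the noise-free Mease–Wyner model with $E\ge8$, $B+l\le E/2$ and a large sample, AdaBoost's training error bound decays no faster than $T^{-1/2}$, up to logarithms. We find its best order, up to logarithms, when $l\le B$.

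**Keywords:** Probit Model Tree · Subagging · Approximation lower bound · Logarithmic barrier · AdaBoost

## 1 Introduction

Bagging and boosting often use hundreds of trees. One way to use fewer is to put a linear model in each leaf. Qin and Huang (2023) follow this route with the Probit Model Tree (PMT), whose leaves are fitted by $B$ steps of ProbitBoost. Their algorithm SBPMT runs $T$ rounds of AdaBoost over PMTs on each of $M$ subsamples and takes a majority vote.

Two of their results guide the tuning. Their Theorem 3 is an error bound that improves with $M$. Their Theorem 6 has a leading term $\exp(-2\sum_{t\le T}\gamma_t^2(B))$, from which they argue that many inner steps allow few outer rounds. They test both claims on the model of Mease and Wyner (2008), where the Bayes rule thresholds the sum of $E$ uniform features.

We ask what any such analysis could achieve on this model. ProbitBoost adds one feature per step, so a leaf uses at most $B$ features. If $B\ge E$, one leaf can represent the Bayes rule. For $B\le E/2$ we prove that the excess risk of SBPMT is always at least a constant multiple of

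$$
(1-2q)\,\frac{E}{E+MT\,(B+2^l)},
$$

where $q$ is the label noise. This is the best order attainable with $MT$ trees when $2^l\le2B$ or $MT\ge 2El$. Under that condition, inner steps and trees are exchanged one for one once $B\ge 2^l$. Moreover $B$ and $2^l$ add, although a tree has about $B2^l$ coefficients.

The training error bound behind Theorem 6 is further limited. Take $q=0$, $E\ge8$, $B+l\le E/2$ and a large sample. Up to logarithms, that bound cannot reach a small $\varepsilon$ in fewer than $E/((B+l)\varepsilon^2)$ rounds, whereas a vote of order $E/(B\varepsilon)$ trees has error $\varepsilon$.

Section 2 reviews related works and Section 3 defines the ensembles. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Related works for lower bounds on ensembles

Tan, Agarwal and Yu (2022) proved lower bounds for a single tree with constant leaves fitted to an additive model. Alon et al. (2021) and da Cunha, Larsen and Zou (2026) studied the power of simple weak learners on worst-case distributions with a prescribed edge. Thao and Vetterli (1996) obtained a $1/N$ barrier for reconstructing a point from $N$ threshold measurements, by counting cells. That count does not detect sparsity of the measurements.

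The closest works concern the majority of $n$ bits. Kulikov and Podolskii (2017) studied depth-two monotone threshold circuits of fan-in $k$. They showed that $k=\Theta(\sqrt n)$ is the right size for constant error, and $k=n^{2/3+o(1)}$ for accuracy on the two middle layers. Our first construction adapts their idea of thresholding block sums at many levels. Lecomte, Ramakrishnan and Tan (2022) showed that computing majority exactly from $k$-local functions takes $\Theta((n/k)\log k)$ of them when $k\le n^{1-\epsilon}$. Neither work gives the trade-off between error and size for real inputs, arbitrary weights or tree-structured gates.

The middle-layer lower bound of Kulikov and Podolskii counts the gates that react to a small change of the input. For $N$ sparse halfspaces in our setting, such a count suggests only the order $\sqrt{E/B}/N$. The true order for large $N$ is $E/(BN)$, and we reach it by a Cramér–Rao type argument along a vector field built from the logarithmic barrier. One step of that argument is the strong self-concordance computation of Laddha, Lee and Vempala (2020, Lemma 5.1). The allocation of thresholds behind the exponent $2/3$ below is classical in quantization (Panter and Dite, 1951). Our upper bound for AdaBoost follows an argument of Mukherjee, Rudin and Schapire (2013).

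## 3 Ensembles of Probit Model Trees

### 3.1 The data model

Let $X$ be uniform on $\mathcal X=[-1/2,1/2]^p$. Let $w$ be a unit vector with $E$ nonzero coordinates, and put $U=w\cdot X$. The label $Y$ is $\operatorname{sign}(U)$, flipped independently with probability $q<1/2$. We set $\operatorname{sign}(0)=-1$. A classifier $F$ has excess risk $(1-2q)\operatorname{err}(F)$, where

$$
\operatorname{err}(F)=\mathbb P\big(F(X)\ne\operatorname{sign}U\big).
$$

The *Mease–Wyner model* is the case in which the first $E$ coordinates of $w$ equal $E^{-1/2}$.

### 3.2 Trees and ensembles

Fix integers $l\ge0$ and $B\ge1$, and write $L=2^l$. An *$(l,B)$-tree* has axis-parallel splits and depth at most $l$. In each leaf it returns $\operatorname{sign}(a\cdot x+b)$, where $a$ has at most $B$ nonzero coordinates. Every PMT of depth $l$ with $B$ ProbitBoost steps is an $(l,B)$-tree.

An *$N$-ensemble* is any classifier determined by the leaves reached and the signs returned in $N$ such trees. The output of SBPMT is an $MT$-ensemble. Let $e_{\rm any}(N)$ be the infimum of $\operatorname{err}$ over $N$-ensembles. Let $e_{\rm vote}(N)$ be the infimum over weighted votes $\operatorname{sign}(\sum_j\alpha_jG_j)$ of at most $N$ trees. Clearly $e_{\rm any}(N)\le e_{\rm vote}(N)$.

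## 4 Theoretical analysis

### 4.1 Setup and notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Unmarked vector norms are Euclidean, $a\circ h$ is the coordinatewise product, and $|R|$ is the volume of a box $R$.

Every section of the unit cube of codimension $k$ has volume at most $2^{k/2}$ (Ball, 1986, 1989). We use this in the following form. If $X$ is uniform on a box with side lengths $h$, and $a\circ h$ and $a'\circ h$ are nonzero and orthogonal, then

$$
\text{density of }a\cdot X\le\frac{\sqrt2}{\|a\circ h\|},\qquad
\text{density of }(a\cdot X,\,a'\cdot X)\le\frac{2}{\|a\circ h\|\,\|a'\circ h\|}. \tag{1}
$$

The density of $U$ is even and log-concave, so it is non-increasing in $|u|$. Chebyshev's inequality gives $\mathbb P(|U|<1/2)\ge2/3$. Hence

$$
\mathbb P(|U|<\tau)\ge\tau\qquad(0<\tau\le1/2). \tag{2}
$$

For such $\tau$, write $\mathbb P_\tau$ and $\mathbb E_\tau$ for conditioning on $|U|<\tau$.

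For $K>0$ define

$$
\Psi(K)=\min\Big\{\Big(\sum_i\frac{w_i^2}{(1+k_i)^2}\Big)^{1/2}:\ k_i\ge0,\ \sum_ik_i\le K\Big\}.
$$

This function is non-increasing and at most 1, and $\Psi(K/\lambda)\le\lambda\Psi(K)$ for $\lambda\ge1$. Put $\|w\|_{2/3}=(\sum_i|w_i|^{2/3})^{3/2}$. Hölder's inequality and the choice $k_i\propto|w_i|^{2/3}$ give

$$
\frac{\|w\|_{2/3}}{E+K}\le\Psi(K)\le\frac{\|w\|_{2/3}}{K}.
$$

In the Mease–Wyner model, $\Psi(K)=E/(E+K)$.

### 4.2 An inequality for polyhedral partitions

Suppose $\mathcal X$ is partitioned, up to a null set, into finitely many open polytopes, called cells. Describe each cell by finitely many inequalities $d_j(x)=a_j\cdot x+b_j>0$, allowing redundant ones. On that cell put

$$
H(x)=\sum_j\frac{a_ja_j^\top}{d_j(x)^2},\qquad \rho(x)=\big(w^\top H(x)^{-1}w\big)^{1/2}.
$$

Thus $H$ is the Hessian of the logarithmic barrier, and $\rho$ is the half-width of its Dikin ellipsoid in direction $w$.

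**Lemma 1.** *Let $F:\mathcal X\to\{-1,1\}$ be constant on each cell, and let $0<\tau\le1/2$. If $\mathbb P_\tau(\rho(X)<500\tau)\le0.03$, then $\operatorname{err}(F)\ge\tau/60$.*

The lemma does not depend on the dimension or on the number of cells. To apply it we must control sums of inverse squared distances. Say that $D$ has *rate* $\Lambda>0$ if it is a finite sum $\sum_j\xi_j^{-2}$ of random variables with $\xi_j\in(0,\infty]$ and

$$
\sum_j\mathbb P_\tau(\xi_j\le\eta)\le\Lambda\eta\quad\text{for all }\eta>0.
$$

No independence is assumed, so rates add when such sums are added.

**Lemma 2.** *(a) If $D$ has rate $\Lambda$, then $\mathbb P_\tau(D\ge(200\Lambda)^2)\le0.01$.*

*(b) Suppose $D_i>0$ has rate $16(1+k_i)$ for $i=1,\dots,p$, where $k_i\ge0$ and $\sum_ik_i\le K$. Then with $\mathbb P_\tau$-probability at least $0.98$,*

$$
\sum_i w_i^2/D_i\ge\big(\Psi(K)/5000\big)^2 .
$$

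### 4.3 The optimal error of an ensemble

The lower bounds below hold for every $N\ge1$. The matching upper bounds assume

$$
L\le2B\qquad\text{or}\qquad N\ge2El. \tag{3}
$$

**Theorem 1.** *Suppose $B\|w\|_\infty^2\le1/2$. Then*

$$
e_{\rm any}(N)\ge c\,\Psi\big(N(B+L)\big).
$$

*If (3) holds, then also $e_{\rm vote}(N)\le C\,\Psi(N(B+L))$.*

In the Mease–Wyner model, Theorem 1 covers $B\le E/2$. The next theorem covers the remaining values $B<E$.

**Theorem 2.** *In the Mease–Wyner model, let $E/2<B<E$. Put $s=E-B$ and*

$$
\Theta=\frac LE+\sqrt{\frac Es}\;L^{1/s}.
$$

*Then $e_{\rm any}(N)\ge c/(N\Theta)$. If (3) holds, then also $e_{\rm vote}(N)\le C/(N\Theta)$.*

Taking $N=MT$ gives the consequence for SBPMT.

**Corollary 1.** *In the Mease–Wyner model, for every training sample and every choice of subsamples, the excess risk of SBPMT is at least*

$$
\frac{c(1-2q)E}{E+MT(B+2^l)}\quad\text{if }B\le E/2,\qquad\qquad
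\frac{c(1-2q)}{MT\,\Theta}\quad\text{if }E/2<B<E.
$$

**Remark.**

1. Under (3) and the hypotheses of either theorem, no aggregation rule beats the best single weighted vote by more than a constant factor. This includes the two-level vote of SBPMT.
2. For fixed $T$, $l$ and $B<E$, no valid bound on the excess risk of SBPMT in this model decays faster than $1/M$.
3. Under (3), and once $N(B+L)\ge E$, Theorem 1 gives the order $\|w\|_{2/3}/(N(B+L))$.
4. With $B=1$, Theorem 1 applies to random forests and boosted trees with constant leaves, including those that average leaf scores.

### 4.4 Limits of the training error bound

Consider AdaBoost with the standard weight update (Schapire and Freund, 2012). If its base classifiers have weighted errors $1/2-\gamma_t$, its training error is at most

$$
Z_T=\prod_{t\le T}\sqrt{1-4\gamma_t^2}.
$$

Qin and Huang obtain the leading term of their Theorem 6 from this bound, using numbers $0<\gamma_t(B)\le\gamma_t$ computed from the probit risk. That term is therefore at least $Z_T$.

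The next lemma says that every tree has a small edge near the Bayes boundary.

**Lemma 3.** *In the Mease–Wyner model, let $E\ge8$ and $B+l\le E/2$. Every $(l,B)$-tree $G$ satisfies*

$$
\big|\mathbb E_\tau[G(X)\operatorname{sign}U]\big|\le C\tau\sqrt{(B+l)/E}\qquad(0<\tau\le1/2).
$$

**Theorem 3.** *In the Mease–Wyner model, let $q=0$, $E\ge8$ and $B+l\le E/2$. Fix $T\ge3$ and put $\omega=2+T(B+l)/E$. Run AdaBoost over $(l,B)$-trees on $n$ i.i.d. observations. Almost surely, the following hold for all sufficiently large $n$.*

*(a) For every choice of base classifiers, $Z_T\ge c/\sqrt{\omega\ln\omega}$.*

*(b) If each base classifier minimizes the weighted error, then $Z_T\le C\sqrt{E/(BT)}\,\ln^3T$.*

For $l\le B$ and $T\ge E/B$, the two parts agree up to logarithmic factors. Part (a) applies to the leading term of Theorem 6 of Qin and Huang, and to any sharpening of it obtained from better estimates of the edges.

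## 5 Discussion

The lower bounds concern representation, so more data or better fitting cannot remove them. The upper bounds in Theorems 1 and 2 use explicitly constructed votes, and Theorem 3(b) uses an exact weak learner. We do not claim that CART with ProbitBoost attains them. Theorem 3(a) limits the bound $Z_T$, and the actual error of AdaBoost may be smaller.

The obstruction comes from taking a sign inside each tree. If the leaves passed on their real scores, $\lceil E/B\rceil$ trees could add up to $U$ exactly. This suggests trying confidence-rated boosting with PMTs when $B$ is smaller than the number of relevant features.

Our constants are not optimized, and they give no useful numerical bound for the value $E=5$ simulated by Qin and Huang. The optimal order for deep trees in small ensembles, where (3) fails, remains open.

## Appendix A. Lemma 1 proof

Put $\delta=50\tau$ and $t=U/\tau$. We work on a polytope $P$ obtained by intersecting a cell with the slab $|U|<\tau$.

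**The vector field.** Define

$$
H_\delta=H+\delta^{-2}ww^\top,\qquad v=\delta^{-2}H_\delta^{-1}w,\qquad \kappa=w\cdot v=\frac{\rho^2}{\rho^2+\delta^2}.
$$

The last equality is the Sherman–Morrison formula. Write $\|y\|_*^2=y^\top H_\delta y$. Then

$$
\|v\|_*^2=\frac{\kappa}{\delta^2},\qquad v^\top Hv=\frac{\kappa(1-\kappa)}{\delta^2}\le\frac1{4\delta^2}.
$$

Put $r_j=a_j\cdot v/d_j$ and $c_j=H_\delta^{-1/2}a_j/d_j$. We have $\sum_jr_j^2=v^\top Hv$ and $\sum_jc_jc_j^\top\preceq I$. Differentiating the identity $H_\delta v=\delta^{-2}w$ shows that the Jacobian $Dv$ satisfies

$$
H_\delta^{1/2}(Dv)H_\delta^{-1/2}=2\sum_jr_jc_jc_j^\top .
$$

This matrix is symmetric. Using $r_jr_k\le(r_j^2+r_k^2)/2$, its squared Frobenius norm is

$$
4\sum_{j,k}r_jr_k(c_j\cdot c_k)^2\le4\sum_jr_j^2\sum_k(c_j\cdot c_k)^2\le4\sum_jr_j^2\le\delta^{-2}.
$$

Let $\psi=\tau(1-t^2)/2$ and $V=\psi v$, so that $DV=\psi\,Dv-t\,vw^\top$. The matrix $H_\delta^{1/2}vw^\top H_\delta^{-1/2}$ is symmetric, with Frobenius norm $\kappa\le1$. Hence $J=H_\delta^{1/2}(DV)H_\delta^{-1/2}$ is symmetric, and

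$$
\|J\|_F\le|t|+\frac{\tau}{2\delta}=|t|+0.01,\qquad \operatorname{tr}\big((DV)^2\big)=\|J\|_F^2. \tag{4}
$$

**Integration by parts.** Let $W$ be a smooth vector field on $P$ with bounded divergence, such that $\|W\|_*\le K\psi$ for some constant $K$. We claim that $\int_P\operatorname{div}W=0$.

We have $|a_j\cdot W|\le d_j\|W\|_*$ and $|w\cdot W|\le\delta\|W\|_*$, and also $\psi\le\tau-|U|$. So each affine function $d$ defining $P$, including $\tau\pm U$, satisfies $|\nabla d\cdot W|\le K'd$ for a constant $K'$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\chi_\eta=\prod_d\chi(d/\eta)$, which has compact support in $P$. Then

$$
\int_P\chi_\eta\operatorname{div}W=-\int_PW\cdot\nabla\chi_\eta .
$$

The integrand on the right is bounded uniformly in $\eta$, and it vanishes unless some $d\le2\eta$. Letting $\eta\to0$ proves the claim.

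By (4) and $\|v\|_*\le1/\delta$, the claim applies to the three fields $V$, $UV$ and $(\operatorname{div}V)V-(DV)V$. The third has divergence $(\operatorname{div}V)^2-\operatorname{tr}((DV)^2)$. Therefore

$$
\int_P\operatorname{div}V=0,\qquad
\int_Pt\operatorname{div}V=-\frac12\int_P\kappa(1-t^2),\qquad
\int_P(\operatorname{div}V)^2=\int_P\|J\|_F^2 .
$$

**Conclusion.** Sum these identities over the polytopes $P$, on each of which $F$ is constant. With norms taken in $L^2(\mathbb P_\tau)$, Cauchy–Schwarz and (4) give

$$
\tfrac12\mathbb E_\tau[\kappa(1-t^2)]=-\mathbb E_\tau\big[(t-F/2)\operatorname{div}V\big]\le\|t-F/2\|_2\,\big(\|t\|_2+0.01\big).
$$

The density of $U$ is non-increasing in $|u|$, so $\mathbb E_\tau t^2\le1/3$. When $\rho\ge500\tau=10\delta$ we have $1-\kappa\le1/101$. The hypothesis thus gives $\mathbb E_\tau(1-\kappa)\le0.04$, and

$$
\|t-F/2\|_2^2\ge\Big(\frac{1/3-0.02}{1/\sqrt3+0.01}\Big)^2>\frac14+\frac1{30}.
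$$

On the other hand, $(t-F/2)^2\le1/4$ where $F=\operatorname{sign}U$, and $(t-F/2)^2\le9/4$ everywhere. Hence $\mathbb P_\tau(F\ne\operatorname{sign}U)\ge1/60$. Now apply (2). ∎

## Appendix B. Lemma 2 proof

If $D\ge\eta^{-2}$, then $\sum_j\min(\xi_j^{-2},\eta^{-2})\ge\eta^{-2}$. The expectation of this sum is

$$
\int_\eta^\infty2u^{-3}\sum_j\mathbb P_\tau(\xi_j\le u)\,du\le\frac{2\Lambda}{\eta}.
$$

Markov's inequality gives $\mathbb P_\tau(D\ge\eta^{-2})\le2\Lambda\eta$. Taking $\eta=1/(200\Lambda)$ proves (a).

For (b), give index $i$ the weight $w_i^2/(1+k_i)^2$, and call it bad if $D_i\ge3200^2(1+k_i)^2$. By (a), the bad indices carry an expected fraction at most $0.01$ of the total weight. With probability at least $0.98$ they carry at most half of it. On that event, $\sum_iw_i^2/D_i\ge\Psi(K)^2/(2\cdot3200^2)$. ∎

## Appendix C. Theorems 1 and 2 proof: lower bounds

### C.1 The partition

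Fix an $N$-ensemble $F$. Extend all splits of all its trees across the cube. Each resulting box lies in one leaf of each tree. Cut it by the hyperplanes of those leaves, ignoring leaves with $a=0$. Then $F$ is constant on each cell. We describe a cell by the $2p$ facets of the cube, all the splits, and these leaf hyperplanes.

Fix any $\tau\in(0,1/2]$. In both theorems $w_i^2\le1/2$ for every $i$. Conditioning on $X_i$ and using (1) and (2), we get

$$
\mathbb P_\tau(|X_i-\theta|\le\eta)\le8\eta .
$$

Suppose there are $n_i$ splits on coordinate $i$, so that $\sum_in_i\le NL$. The facets and splits contribute a diagonal matrix to $H$, whose $i$th entry has rate $16+8n_i$.

We need two facts about a leaf $R$ with side lengths $0<h_i\le1$. For any set $I$ of coordinates,

$$
\sum_{i\in I}(1/h_i-1)\prod_{j\in I}h_j\le1,
$$

because the left side is the probability of exactly one failure in independent trials with success probabilities $h_j$. Consequently, for $k\notin S$ and any probability vector $\pi$,

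$$
\sum_{i\in S}\frac{|R|}{h_ih_k}\le1+|S|\frac{|R|}{h_k},\qquad\quad
\sum_k\pi_k\frac{|R|}{h_k}\le|R|+\max_k\pi_k. \tag{5}
$$

Below, the variables $z_R$ attached to a leaf are set to $\infty$ when $X\notin R$.

### C.2 Theorem 1

Let a leaf $R$ have hyperplane $a\cdot x+b=0$, where $a$ has support $S$. Put

$$
z_R=\frac{|a\cdot X+b|}{\|a\circ h\|},\qquad m_R=\|(w\circ h)_{S^c}\|.
$$

By Cauchy–Schwarz, its contribution to $y^\top Hy$ is at most $\sum_{i\in S}y_i^2/(h_iz_R)^2$.

Given $X\in R$, the vectors $X_S$ and $X_{S^c}$ are independent. Applying (1) to each and then using (2) gives

$$
\mathbb P_\tau(z_R\le\zeta)\le8\zeta|R|/m_R .
$$

So $(h_iz_R)^{-2}$ has rate $8|R|/(h_im_R)$.

The hypothesis gives $\|w_{S^c}\|^2\ge1/2$. For $k\notin S$ put $\pi_k=w_k^2/\|w_{S^c}\|^2$, so that $\pi_k\le1/B$. Jensen's inequality gives $1/m_R\le\sqrt2\sum_{k\notin S}\pi_k/h_k$. By (5),

$$
\sum_{i\in S}\frac{8|R|}{h_im_R}\le8\sqrt2\,(2+B|R|).
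$$

The leaves of one tree have total volume 1, so they contribute total rate at most $8\sqrt2(2L+B)$.

It follows that $H\preceq\operatorname{diag}(D_1,\dots,D_p)$, where $D_i$ has rate $16(1+k_i)$ and

$$
\sum_ik_i\le\frac{8NL+8\sqrt2N(2L+B)}{16}\le2N(B+L).
$$

Since $\rho^2\ge\sum_iw_i^2/D_i$, Lemma 2(b) gives $\rho\ge10^{-4}\,\Psi(N(B+L))$ with $\mathbb P_\tau$-probability at least $0.98$. This holds for every $\tau\in(0,1/2]$. Apply Lemma 1 with $\tau=\Psi(N(B+L))/(5\cdot10^6)$. ∎

### C.3 Theorem 2

Fixing the irrelevant coordinates turns an $N$-ensemble into another $N$-ensemble. We may therefore assume $p=E$.

For a leaf $R$, enlarge the support of $a$ to a set $S$ of exactly $B$ coordinates, and define $m_R$ as before. Write $a=\beta w+a'$ with $a'\circ h$ orthogonal to $w\circ h$, and put $\sigma=\|a'\circ h\|$. On $S^c$ we have $a'=-\beta w$, so $\sigma\ge|\beta|m_R$. In particular $\sigma>0$, since $a\ne0$.

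Now put $z_R=|a\cdot X+b|/\sigma$. The contribution of this leaf to $y^\top Hy$ is at most

$$
\frac{2(w\cdot y)^2}{(m_Rz_R)^2}+2\sum_{i=1}^E\frac{y_i^2}{(h_iz_R)^2}.
$$

The conditions $|U|<\tau$ and $z_R\le\zeta$ confine $(U,a'\cdot X)$ to a parallelogram of area $4\tau\zeta\sigma$. By (1) and (2),

$$
\mathbb P_\tau(z_R\le\zeta)\le8\zeta|R|/\|w\circ h\| .
$$

Summing over the leaves and adding the facets and splits, we obtain

$$
H\preceq2\operatorname{diag}(D_1,\dots,D_E)+2D_0\,ww^\top,\qquad D_0=\sum_R(m_Rz_R)^{-2}.
$$

**The diagonal part.** For each $i$, Jensen's inequality gives

$$
\frac1{\|w\circ h\|}\le\frac{\sqrt2}{E-1}\sum_{k\ne i}\frac1{h_k}.
$$

By (5), the leaf $R$ contributes to $D_1,\dots,D_E$ a total rate of

$$
\sum_i\frac{8|R|}{h_i\|w\circ h\|}\le\frac{8\sqrt2}{E-1}\sum_k\Big(1+(E-1)\frac{|R|}{h_k}\Big)\le8\sqrt2\,(3+E|R|).
$$

Thus $D_i$ has rate $16(1+k_i)$ with $\sum_ik_i\le3N(L+E)$.

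**The rank-one part.** The arithmetic–geometric mean inequality, with $B\ge s$ and $h_i\le1$, gives

$$
m_R\ge\sqrt{s/E}\,\prod_{k\notin S}h_k^{1/s},\qquad\|w\circ h\|\ge2^{-1/2}\prod_{i\in S}h_i^{1/s}.
$$

So $(m_Rz_R)^{-2}$ has rate $8\sqrt{2E/s}\,|R|^{1-1/s}$. By concavity, $\sum_R|R|^{1-1/s}\le L^{1/s}$ in each tree. Hence $D_0$ has rate $8N\sqrt{2E/s}\,L^{1/s}$.

**Conclusion.** The Sherman–Morrison formula gives

$$
\rho^{-2}\le2\Big(\sum_iw_i^2/D_i\Big)^{-1}+2D_0 .
$$

Also $1/\Psi(3N(L+E))\le4N+3NL/E$. By both parts of Lemma 2, $1/\rho\le CN\Theta$ with $\mathbb P_\tau$-probability at least $0.97$. Apply Lemma 1 with $\tau=1/(500CN\Theta)$. ∎

## Appendix D. Theorems 1 and 2 proof: upper bounds

### D.1 Two tools

**A quantizer.** Let $W$ be a linear form in independent centred uniform variables, with variance $\sigma^2>0$. Then $\mathbb EW^4\le3\sigma^4$. For an integer $J\ge1$, put $\theta_j=\sigma j/(J-j)$ for $0\le j<J$. Let $Q(z)$ round $z$ towards zero onto the set $\{\pm\theta_j\}$. Outside finitely many points,

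$$
Q(z)=\sum_{j=1}^{J-1}\frac{\theta_j-\theta_{j-1}}2\big[\operatorname{sign}(z-\theta_j)+\operatorname{sign}(z+\theta_j)\big],
$$

which is a combination of $2(J-1)$ signs.

The map $z\mapsto z/(\sigma+z)$ sends $\theta_j$ to $j/J$. It follows that $|z-Q(z)|\le(\sigma+|z|)^2/(\sigma J)$. Therefore $W-Q(W)$ has mean zero, and

$$
\|W-Q(W)\|_2\le(1+3^{1/4})^2\sigma/J\le6\sigma/J. \tag{6}
$$

**From mean square to sign.** Since $w_i^2\le1/2$, the support of $w$ splits into sets $I_1,I_2$ with $\|w_{I_j}\|^2\ge1/4$. Let $f=f_1(X_{I_1})+f_2(X_{I_2})$, and put $\Delta_j=w_{I_j}\cdot X_{I_j}-f_j$.

If $\operatorname{sign}f\ne\operatorname{sign}U$, then $|U|\le2|\Delta_j|$ for some $j$. Given $X_{I_j}$, the density of $U$ is at most $2\sqrt2$ by (1). Hence

$$
\operatorname{err}(\operatorname{sign}f)\le12\big(\|\Delta_1\|_2+\|\Delta_2\|_2\big). \tag{7}
$$

### D.2 Using only the leaves

Assume $B\|w\|_\infty^2\le1/2$. Put $K=NB/8$, and let $(k_i)$ attain $\Psi(K)$. At most $B$ indices have $k_i>K/B$, and they carry at most half of $\sum_iw_i^2$. Thus $\Psi(K)^2\ge\frac12(1+K/B)^{-2}$. With $k_i'=\min(k_i,K/B)$, this gives

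$$
\sum_i\frac{w_i^2}{(1+k_i')^2}\le2\Psi(K)^2 .
$$

Order each $I_j$ by decreasing $k_i'$, and cut it into consecutive blocks of size $B$, the last possibly smaller. In each block, quantize the sum of the $w_iX_i$ with $J=1+\lfloor\max k_i'\rfloor$, the maximum being over the block. Let $f$ be the sum of the quantized values.

In the first block, $J-1\le K/B$. In each later block, $J-1$ is at most the average of $k_i'$ over the preceding block. So $\sum(J-1)\le2K/B$ in each $I_j$, and $f$ uses at most $8K/B=N$ trees of depth zero.

The block errors are independent and centred, and $J\ge(1+k_i')/2$ throughout each block. By (6), $\|\Delta_j\|_2^2\le24\Psi(K)^2$. Now (7) gives

$$
e_{\rm vote}(N)\le C\,\Psi(NB). \tag{8}
$$

### D.3 Using only the splits

Assume $l\ge2$, $N\ge2El$ and $\|w\|_\infty^2\le1/2$. For almost every $x\in[-1/2,1/2]$, write $x=\sum_{j\ge1}2^{-j-1}r_j(x)$. Here the binary digit $r_j\in\{-1,1\}$ is constant on each of $2^j$ equal intervals.

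For $j\le l$, the digit $r_j$ is a single tree. For $j>l$, group the intervals into $2^{j+1}/L$ windows of $L/2$ consecutive intervals. For each window take two trees that agree with $r_j$ on it, and equal $+1$ and $-1$ respectively outside it. Each has at most $L/2+2\le L$ pieces. Their average is $r_j$ on the window and zero elsewhere. So the first $m$ digits cost at most $l$ trees if $m\le l$, and at most $l+2^{m+3}/L$ otherwise.

Put $K=NL/32$, and let $(k_i)$ attain $\Psi(K)$. Keep $m_i=\lfloor\log_2(1+k_i)\rfloor$ digits of each relevant coordinate $X_i$, and let $f$ be the resulting approximation of $U$. Coordinate $i$ costs at most $l+16k_i/L$ trees. The total is at most $El+N/2\le N$.

The remainders are independent and uniform on centred intervals of lengths $2^{-m_i}\le2/(1+k_i)$. So $\|\Delta_j\|_2\le\Psi(K)$, and (7) gives

$$
e_{\rm vote}(N)\le C\,\Psi(NL). \tag{9}
$$

Theorem 1 follows from (8) when $L\le2B$, and from (9) otherwise. ∎

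### D.4 Leaves that miss few features

Take the setting of Theorem 2. Let $S$ be a set of $B$ relevant coordinates. All trees use the same partition, which cuts each of the other $s$ relevant coordinates into $2^{\lfloor l/s\rfloor}$ equal intervals.

Let $W$ be the sum, over these $s$ coordinates, of $w_i$ times the offset of $X_i$ from the midpoint of its interval. Put $U'=U-W$. On each leaf, $U'$ is affine in $B$ coordinates and $W$ is affine in $s\le B$ coordinates. The standard deviation of $W$ satisfies $\sigma\le\sqrt{s/E}\,L^{-1/s}$.

Use the quantizer for $W$ with $J=\lceil N/4\rceil$, and set

$$
f=\operatorname{sign}(U')+\sum_{\theta\in\{\pm\theta_1,\dots,\pm\theta_{J-1}\}}\big[\operatorname{sign}(U'+\theta)+\operatorname{sign}(W-\theta)\big].
$$

This is a vote of $4J-3\le N$ trees.

We ignore ties, which have probability zero. If $U>0$, every bracket is 0 or 2. An error then forces $U'<0$ and all brackets to vanish. So no $\theta$ lies between $-U'$ and $W$, which gives $Q(W)\le-U'$ and $0<U\le W-Q(W)$. The case $U<0$ is symmetric. Hence an error implies $|U|\le|W-Q(W)|$.

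Given the coordinates outside $S$, the density of $U$ is at most 2 by (1). By (6),

$$
e_{\rm vote}(N)\le\frac{24\sigma}{J}\le\frac{C}{N\sqrt{E/s}\,L^{1/s}}.
$$

If $L\le2B$, then $L/E\le2$, and this proves Theorem 2. Otherwise (9) also gives the bound $CE/(NL)$, and the better of the two bounds is at most $C/(N\Theta)$. ∎

## Appendix E. Lemma 3 proof

By conditioning on the irrelevant coordinates, assume $p=E$. Reveal each coordinate when the tree first uses it, along the path and then in the leaf. At most $B+l$ coordinates are revealed, and they determine $G(X)$.

Let $W$ be the sum of $w_iX_i$ over the revealed coordinates. The choice of the next coordinate depends only on those already seen, so the partial sums form a martingale. Hence $\mathbb EW^2\le(B+l)/(12E)$.

Given the revealed values, $U-W$ is $E^{-1/2}$ times a sum of $\nu\ge E/2\ge4$ independent uniform variables. Its density $g$ is even. Use Fourier inversion, the inequality $|\sin u/u|\le(1+u^2/3)^{-1/2}$, and Bernoulli's inequality. They show that $g$ is twice continuously differentiable, with

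$$
\|g''\|_\infty\le CE^{3/2}\int u^2(1+\nu u^2/12)^{-2}\,du\le C(E/\nu)^{3/2}\le C.
$$

The conditional expectation of $\operatorname{sign}(U)\mathbf 1\{|U|<\tau\}$ is

$$
\int_0^\tau[g(u-W)-g(u+W)]\,du .
$$

The integrand vanishes at $u=0$, and its derivative is at most $2|W|\,\|g''\|_\infty$ in absolute value. So the integral is at most $C\tau^2|W|$ in absolute value. Multiply by $G(X)$, take expectations, and use (2). ∎

## Appendix F. Theorem 3 proof

AdaBoost returns $f_T=\sum_t\alpha_tG_t$ with $\tanh\alpha_t=2\gamma_t$. The quantity $Z_T=\prod_t1/\cosh\alpha_t$ equals the empirical mean of $e^{-Yf_T}$.

### F.1 Part (a)

Consider the events that specify the values of $Y$ and of $T$ trees. They are Boolean combinations of a bounded number of halfspaces, so they form a VC class. Almost surely, their empirical probabilities converge uniformly to the true ones.

By Theorem 1, for large $n$ every function of the outputs of $T$ trees therefore has training error at least a positive constant independent of $n$. In particular, no round has weighted error 0 or 1, and $\Gamma=\ln(1/Z_T)$ is bounded independently of $n$.

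Put $A=\sum_t|\alpha_t|$. Convexity gives $\Gamma\ge T\ln\cosh(A/T)$. Since $\ln\cosh u\ge\sqrt{1+u^2}-1$, we obtain

$$
A\le\sqrt{2T\Gamma}+\Gamma. \tag{10}
$$

So $A$ is also bounded independently of $n$. Uniform convergence then gives $Z_T\ge\frac12\mathbb Ee^{-Yf_T(X)}$ for large $n$, where the expectation is over a fresh observation.

Put $r=\sqrt{(B+l)/E}\le1$ and $\tau=1/(2+Ar)$. By (2), Jensen's inequality and Lemma 3,

$$
\mathbb Ee^{-Yf_T}\ge\tau\exp\big(-\mathbb E_\tau[Yf_T]\big)\ge\tau e^{-C\tau Ar}\ge\frac{c}{2+Ar}.
$$

Combining this with (10) and $r^2T\le\omega$ yields

$$
e^\Gamma\le C\big(2+\sqrt{2\omega\Gamma}+\Gamma\big).
$$

The right side is at most $C\sqrt\omega\,e^{\Gamma/2}$, so $\Gamma\le C\ln\omega$. Substituting back gives $e^\Gamma\le C\sqrt{\omega\ln\omega}$. ∎

### F.2 Part (b)

Put $y=\sqrt T/(2\ln^3T)\le T$ and $\varepsilon=\sqrt{E/B}/y$. We show that $Z_T\le33\varepsilon$. Since $Z_T\le1$, we may assume $\varepsilon<1/33$, and then $y>33$.

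**A comparison function.** Put $\lambda=\sqrt{2\ln y/B}$ and $A=y\sqrt{2\ln y}$. For $x\in\mathcal X$, let $\bar x=w\cdot x/\sqrt E$ be the mean of its relevant coordinates. Let $\hat x$ be the mean of $B$ of them, drawn with replacement. With $\theta$ uniform on $[-\lambda,\lambda]$, define

$$
\phi(x)=\mathbb E\operatorname{sign}(\hat x-\theta).
$$

This is an average of $(l,B)$-trees, and it is non-decreasing in each coordinate. It equals the expectation of $\hat x/\lambda$ clipped to $[-1,1]$. For $|\bar x|\le\lambda/2$, Hoeffding's inequality gives

$$
\Big|\phi(x)-\frac{\bar x}\lambda\Big|\le\frac1\lambda\int_{\lambda/2}^\infty2e^{-2Bu^2}du\le\frac{e^{-B\lambda^2/2}}{B\lambda^2}\le\frac1A .
$$

Let $f^*=A\phi$, and note that $A\bar x/\lambda=w\cdot x/\varepsilon$. Monotonicity extends the estimate to

$$
Yf^*(X)\ge\min(|U|/\varepsilon,\,A/2)-1
$$

on the whole cube. By (1),

$$
\mathbb Ee^{-Yf^*}\le e\,(2\sqrt2\,\varepsilon+2/A)\le3\sqrt2\,e\,\varepsilon<12\varepsilon .
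$$

Almost surely, the empirical exponential loss of $f^*$ is therefore at most $12\varepsilon$ for large $n$.

**Convergence.** On a finite sample the class of trees is closed under negation. So $\alpha_t\ge0$, and in round $t$ every tree has weighted correlation at most $2\gamma_t$ with $Y$, in absolute value. Put

$$
R_t=\ln\frac{Z_t}{12\varepsilon},\qquad S_t=A+\sum_{j\le t}\alpha_j .
$$

The logarithm of the empirical exponential loss is convex, and $f^*-f_t$ is a combination of trees of total weight at most $S_t$. Hence $R_t\le2\gamma_{t+1}S_t$. Concavity of $\tanh$ on $[0,\infty)$ now gives

$$
R_t-R_{t+1}=\ln\cosh\alpha_{t+1}\ge\alpha_{t+1}\gamma_{t+1}\ge\frac{\alpha_{t+1}R_t}{2S_t}. \tag{11}
$$

Suppose $R_T>1$, so that $R_t>1$ for all $t\le T$. By (11), $R_{t+1}\le R_te^{-\alpha_{t+1}/(2S_t)}$. Also $S_{t+1}\le S_te^{\alpha_{t+1}/S_t}$. So $R_t^2S_t$ is non-increasing, and $S_t\le AR_0^2$.

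It follows that $2\gamma_{t+1}\ge1/(AR_0^2)$. Since $\alpha_{t+1}\ge2\gamma_{t+1}$, each round lowers $R_t$ by at least $1/(2A^2R_0^4)$. As $R_0\le\ln y$, we obtain

$$
T<2A^2R_0^5\le4y^2\ln^6y\le T,
$$

a contradiction. Hence $R_T\le1$, and $Z_T\le12e\,\varepsilon\le33\varepsilon$. ∎
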